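\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The CP-approximation of a Random Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 15B48, 60B20, 90C25}


\begin{abstract}
A matrix is completely positive (CP) if it is the Gram matrix of nonnegative vectors. In this paper, we ask how far a random symmetric $n\times n$ matrix with bounded nonnegative i.i.d.\ entries is from the CP cone. In the spectral and Frobenius norms, the distance depends asymptotically only on the variance of the entries. In the $1$-norm, we show that a nearest CP matrix is obtained by shifting the diagonal, and that the distance is $(\kappa+o(1))\,n/\log n$. This gives the sharp threshold for the complete positivity of a shifted random matrix. The constant $\kappa$ is the value of an optimization problem with entropy constraints. We compute it exactly for a class of distributions that includes random graphs.
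\end{abstract}

\keywords{completely positive matrices, copositive matrices, matrix nearness, random matrices, sharp threshold, entropy}

\maketitle

\section{Introduction}

Let $\mathcal{S}_n$ be the space of real symmetric matrices of order $n$, with the inner product $A\bullet B=\operatorname{trace}(AB)$. A matrix $A\in\mathcal{S}_n$ is called completely positive (CP) when it has a CP-decomposition
\[
A=v_1v_1^T+\cdots+v_rv_r^T,\qquad v_1,\ldots,v_r\in\mathbb{R}^n_+,
\]
and copositive when $x^TAx\geq0$ on $\mathbb{R}^n_+$. These matrices form two closed convex cones $\CP_n$ and $\COP_n$, each the dual of the other \cite{BS}. Every CP matrix is doubly nonnegative, i.e., positive semidefinite with nonnegative entries. The converse fails for $n\geq5$, and deciding complete positivity is NP-hard \cite{DG}.

In \cite{FZ}, Fan and Zhou gave a semidefinite algorithm for approximating a matrix $C$ by a CP matrix under linear constraints. Without the constraints, their problem is
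\begin{equation}\label{dp}
d_p(C):=\min\{\|X-C\|_p:\ X\in\CP_n\},\qquad p=1,2,F.
\end{equation}
Here $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|A\|_1=\max_j\sum_i|A_{ij}|$, which equals the $\infty$-norm on $\mathcal{S}_n$. Their experiments cover all three norms and end with random matrices of order at most $10$. This suggests a question: \emph{how far is a large random nonnegative matrix from the CP cone, and how does the answer depend on the norm?}

For the positive semidefinite cone, the distances in the $2$-norm and the $F$-norm can be read off from the eigenvalues \cite{Halmos,Higham}. For the CP cone, the probabilistic results that we know of concern other quantities. Klep, \v{S}trekelj and Zalar \cite{KSZ} proved that certain sections of $\CP_n$ and $\COP_n$ have comparable volume radii. Chen, Peng and Zhang \cite{CPZ} showed that random standard quadratic programs have sparse solutions, and Chen \cite{Chen} showed that their doubly nonnegative relaxation is usually exact in several models.

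The closest earlier work is about the adjacency matrix $A$ of a graph, with degree matrix $D$ and clique number $\omega$. Liu and Yuan \cite{LY} studied the least $\alpha$ for which $\alpha D+(1-\alpha)A$ is CP, and characterized equality in the bound $\alpha\geq1/\omega$ by fractional decompositions. Guo, Patton and Warnke \cite{GPW} partitioned the edges of a dense random graph into cliques, with each vertex in $O(n/\log n)$ of them. Their theorem implies that, for such a graph, the least $t$ with $A+tI_n\in\CP_n$ is of order $n/\log n$. It does not give the constant.

In this paper, we answer the question for every bounded distribution. Let the entries of $C\in\mathcal{S}_n$ above the diagonal be independent copies of a bounded random variable $\xi\geq0$, with mean $\mu$ and variance $\sigma^2>0$. We prove in Theorem \ref{main} that, in probability,
\begin{equation}\label{answer}
d_2(C)\sim2\sigma\sqrt n,\qquad d_1(C)\sim\kappa(\xi)\frac{n}{\log n},\qquad d_F(C)\sim\sigma n,
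\end{equation}
where $\kappa(\xi)>0$ is the value of the optimization problem \eqref{kappa}. The middle relation is the main result. We also prove that $d_1(C)$ is exactly the least $t\geq 0$ with $C+tI_n\in\CP_n$, for every nonnegative $C$. So $C+tI_n$ becomes doubly nonnegative at $t\sim2\sigma\sqrt n$, but it becomes CP only at $t\sim\kappa(\xi)n/\log n$.

Using multiples of $0$--$1$ vectors, as in a clique decomposition, leads to the bound
\begin{equation}\label{flat}
\kappa(\xi)\leq\tfrac12\,\E[\xi\log(\xi/\mu)].
\end{equation}
This is an equality for random graphs, and for a larger class described by a moment condition. It is strict for the uniform distribution on $[0,1]$, and for nearly constant entries it can be too large by a factor tending to $2$. Thus vectors with unequal entries affect the leading term, and the problem is not only about cliques.

The rest of the paper has six sections. Section 2 fixes the model and recalls some facts on entropy. Section 3 describes a nearest CP matrix in the $1$-norm. In section 4, we define $\kappa$ and prove a duality theorem for it. We prove \eqref{answer} in section 5 and evaluate $\kappa$ in section 6. Section 7 contains the conclusions.

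\section{Preliminaries}

In this section, we describe the random matrices and list the standard results used later. We write $[n]=\{1,\ldots,n\}$, $I_n$ for the identity matrix and $E_n$ for the all-ones matrix. Logarithms are natural, and
\[
L:=\log n.
\]

\subsection{The random model}
Let $\xi$ take values in $[0,M]$, with mean $\mu$ and variance $\sigma^2>0$. In the random matrix $C\in\mathcal{S}_n$, the entries $C_{ij}$ $(i<j)$ are independent copies of $\xi$. The diagonal entries may be any numbers in $[0,M]$, random or not. An event holds \emph{whp} if its probability tends to $1$ as $n\to\infty$. For random quantities, $o(\cdot)$ refers to convergence in probability.

Functions on $[0,M]$ are assumed measurable, and are identified when they agree almost surely under the law of $\xi$. We abbreviate $\E f(\xi)$ to $\E f$, so that $\xi$ also stands for the identity function. We denote by $f[C]$ the matrix with off-diagonal entries $f(C_{ij})$ and zero diagonal.

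Let $W=(\xi-\mu)[C]$. Then $\|W\|_2=(2\sigma+o(1))\sqrt n$, and the empirical eigenvalue distribution of $W/\sqrt n$ converges to the semicircle law on $[-2\sigma,2\sigma]$ (cf.\ \cite{FK} and \cite[Section 2.1]{AGZ}). Now $C$ differs from $W$ by the rank one matrix $\mu E_n$ and a bounded diagonal matrix. Hence eigenvalue interlacing gives
\begin{equation}\label{edge}
\|C-\mu E_n\|_2=(2\sigma+o(1))\sqrt n,\qquad \lambda_{\min}(C)=-(2\sigma+o(1))\sqrt n.
\end{equation}

\subsection{Entropy}
A \emph{density} is a bounded function $g\geq0$ with $\E g=1$. Its entropy is $H(g)=\E[g\log g]\geq0$. For a bounded function $\varphi\geq0$, put
\[
\Ent(\varphi)=\E[\varphi\log\varphi]-\E\varphi\,\log\E\varphi.
\]
The functional $\Ent$ is positively homogeneous and subadditive. If $\varphi\leq M$, then
\begin{equation}\label{entsmall}
\Ent(\varphi)\leq\E\varphi\,\log(M/\E\varphi).
\end{equation}
Throughout, $h:=H(\xi/\mu)>0$, so that $\Ent(\xi)=\mu h$. The inequalities of Pinsker and Gibbs (cf.\ \cite[Chapter 4]{BLM}) state that
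\begin{equation}\label{pg}
\E|g-1|\leq\sqrt{2H(g)},\qquad \E[fg]\leq H(g)+\log\E e^{f}.
\end{equation}
In the second one, $f$ is bounded above and may equal $-\infty$ where $g=0$.

We also use the method of types \cite[Section 11.1]{CT}. For $N$ independent samples from a distribution $\pi$ on $q$ points, there are at most $(N+1)^q$ possible empirical distributions $\hat\pi$. Each occurs with probability at most $\exp(-N\sum_j\hat\pi_j\log(\hat\pi_j/\pi_j))$.

\section{CP-approximation in the $1$-norm}

In this section, $C$ is deterministic. We show that \eqref{dp} with $p=1$ reduces to a problem in one variable. The reason is that an off-diagonal entry of a CP matrix can be lowered at the expense of two diagonal entries.

\begin{lemma}\label{lower}
Let $X\in\CP_n$, $i\neq j$, $\theta>0$ and $w=\theta e_i-\theta^{-1}e_j$. Then $X+tww^T\in\CP_n$ for $0\leq t\leq X_{ij}$.
\end{lemma}

\begin{proof}
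Let $v\geq0$ with $v_iv_j>0$, and put $a=v_i/\theta$, $b=\theta v_j$. The vectors $v-aw$ and $v+bw$ are nonnegative, and
\[
\frac{b}{a+b}(v-aw)(v-aw)^T+\frac{a}{a+b}(v+bw)(v+bw)^T=vv^T+v_iv_j\,ww^T.
\]
So the right side is CP. This is also true if $v_iv_j=0$. Summing over a CP-decomposition of $X$ settles the case $t=X_{ij}$, and convexity gives the rest.
\end{proof}

Lemma \ref{lower} is the dual form of a known fact: a copositive matrix with unit diagonal stays copositive when its entries are truncated at $1$ \cite{HP}. Part (i) below is an extension of Kaykobad's theorem that nonnegative diagonally dominant symmetric matrices are CP \cite{Kay}.

\begin{theorem}\label{shift}
Let $C\in\mathcal{S}_n$.
\begin{itemize}
\item[(i)] If $C$ is entrywise nonnegative, then
\[
d_1(C)=\min\{t\geq0:\ C+tI_n\in\CP_n\}\quad\text{and}\quad d_2(C)\leq d_1(C)\leq d_F(C).
\]
In particular, $C+d_1(C)I_n$ is a nearest CP matrix in the $1$-norm.
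\item[(ii)] In general, let $C^+$ and $C^-$ be the entrywise positive and negative parts of $C$, and let $\nu_i=\sum_jC^-_{ij}$. Then
\[
d_1(C)=\min\{t\geq\max_i\nu_i:\ C^++tI_n-\operatorname{Diag}(\nu)\in\CP_n\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $X\in\CP_n$ and $Y=C-X$. Denote by $|Y|$ the entrywise absolute value of $Y$, and let $z$ be a positive vector. For each pair $i<j$ in turn, add to $X$ the matrix $|Y_{ij}|ww^T$, where
\[
w=\sqrt{z_j/z_i}\,e_i\pm\sqrt{z_i/z_j}\,e_j
\]
and the sign is that of $Y_{ij}$. This step changes no other off-diagonal pair. If $Y_{ij}<0$, then $|Y_{ij}|\leq X_{ij}$ because $C_{ij}\geq 0$, so Lemma \ref{lower} applies. Hence the resulting matrix $X'$ is CP, and
\begin{equation}\label{repair}
X'_{ij}=C_{ij}\quad(i\neq j),\qquad X'_{ii}\leq C_{ii}+(|Y|z)_i/z_i.
\end{equation}
Take for $z$ the Perron vector of $|Y|+\eps E_n$, and let $\eps\to0$. We get $C+tI_n\in\CP_n$ for
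\[
t=\big\||Y|\big\|_2\leq\min\{\|Y\|_1,\|Y\|_F\}.
\]
So the least admissible shift is at most $\min\{d_1(C),d_F(C)\}$. It is at least $d_1(C)$, since $\|tI_n\|_1=t$. Finally, $\|\cdot\|_2\leq\|\cdot\|_1$ on $\mathcal{S}_n$.

(ii) Let $X\in\CP_n$ and $t=\|X-C\|_1$. Since $X$ is nonnegative, $|X-C|=|X-C^+|+C^-$. So the $i$-th row sum of $|X-C^+|$ is at most $t-\nu_i$. By \eqref{repair}, applied to $C^+$ with $z=(1,\ldots,1)^T$, this $t$ is feasible. Conversely, for a feasible $t$, the matrix $C^++tI_n-\operatorname{Diag}(\nu)-C$ is nonnegative and all its row sums equal $t$.
\end{proof}

\section{Optimization with entropy constraints}

In this section, we define $\kappa(\xi)$ as a minimization problem and show that there is no duality gap.

\subsection{Profiles}
A \emph{profile} $P$ consists of sizes $s_a>0$, weights $v_a>0$ and densities $g_{ab}=g_{ba}$, indexed by $a,b\in[r]$ for some $r\geq 1$, such that
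\begin{equation}\label{adm}
\sum_{a,b\in A}s_as_bH(g_{ab})\leq2\sum_{a\in A}s_a\qquad\text{for all }A\subseteq[r].
\end{equation}
Its mass, cost and output are
\[
m(P)=\sum_as_av_a,\qquad c(P)=\sum_as_av_a^2,\qquad\Phi_P=\sum_{a,b}s_as_bv_av_b\,g_{ab}.
\]
Note that $\E\Phi_P=m(P)^2$. For a bounded function $\varphi\geq0$, define
\begin{equation}\label{kappa}
\kappa(\varphi)=\inf\Big\{\sum_lc(P_l):\ \sum_l\Phi_{P_l}=\varphi\Big\},
\end{equation}
where the infimum is over finite families of profiles.

A profile models one vector of a CP-decomposition. The vector has about $s_aL$ entries equal to $v_a$, and the entries of $C$ between the groups $a$ and $b$ have empirical density $g_{ab}$. Condition \eqref{adm} says that no part of this configuration is too unlikely to occur in $C$. Conditions of the same kind govern cliques in inhomogeneous random graphs \cite{DHM}.

Multiplying all weights by $\sqrt t$ multiplies the cost and the output by $t$. So $\kappa$ is positively homogeneous and subadditive. A profile with $r=1$ and output $\varphi$ has cost $\E\varphi/s_1$, subject to $s_1H(\varphi/\E\varphi)\leq2$. Therefore
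\begin{equation}\label{kent}
\kappa(\varphi)\leq\tfrac12\Ent(\varphi),
\end{equation}
which gives \eqref{flat}. For a bounded function $f$, define
\[
\lambda(f)=\sup_P\frac{\E[f\Phi_P]}{c(P)}.
\]

\begin{lemma}\label{basic}
Let $P$ be a profile.
\begin{itemize}
\item[(i)] If $0\leq u_a\leq s_a$ for all $a$, then $\sum_{a,b}u_au_bH(g_{ab})\leq2\sum_au_a$. Thus \eqref{adm} is preserved when sizes are decreased.
\item[(ii)] $\sum_{a,b}s_as_bv_av_b\sqrt{H(g_{ab})}\leq2m(P)\sqrt{c(P)}$.
\item[(iii)] If $|f|\leq B$ and $\E f<0$, then $\lambda(f)\leq2B^2/|\E f|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The left side minus the right side is convex in each $u_a$ separately. So it is largest at a vertex of the box, where \eqref{adm} applies.

(ii) Write $m=m(P)$ and $c=c(P)$. Integrating \eqref{adm} for $A=\{a:v_a>t\}$ over $t>0$ gives
\[
\sum_{a,b}s_as_b\min\{v_a,v_b\}H(g_{ab})\leq2m.
\]
Also $\sum_{a,b}s_as_bv_av_b\max\{v_a,v_b\}\leq2mc$. Now use the Cauchy--Schwarz inequality.

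(iii) By \eqref{pg}, $\E[fg]\leq\E f+B\sqrt{2H(g)}$ for every density $g$. By (ii),
\[
\E[f\Phi_P]\leq-|\E f|\,m^2+2\sqrt2\,Bm\sqrt c\leq2B^2c/|\E f|.\qedhere
\]
\end{proof}

\subsection{Duality}
An approximate solution of the constraint in \eqref{kappa} may be positive where $\xi$ vanishes. The next lemma removes such an excess at a small cost.

\begin{lemma}\label{lsc}
Let $\varphi_j\geq0$ be bounded functions with $\E|\varphi_j-\xi|\to0$. Then $\kappa(\xi)\leq\liminf_j\kappa(\varphi_j)$.
\end{lemma}

\begin{proof}
Fix $T$, and suppose that $\kappa(\varphi)<T$ and $\E|\varphi-\xi|\leq\delta^8$, where $0<\delta<1$. It suffices to bound $\kappa(\xi)$ by a quantity that tends to $T$ as $\delta\to0$. Write
\[
\varphi=\sum_lt_l\Phi_{P_l},\qquad t_l>0,\qquad m(P_l)=1,\qquad\sum_lt_lc(P_l)\leq T.
\]
Then $\sum_lt_l=\E\varphi\leq\mu+1$. Whenever a weight $v_a$ is below $\delta$, replace $(s_a,v_a)$ by $(s_av_a/\delta,\delta)$. By Lemma \ref{basic}(i) we still have profiles. Their outputs are unchanged, and each cost grows by at most $\delta$.

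Let $\rho=\min\{1,\xi/\varphi\}$, with $\rho=1$ where $\varphi=0$. Put $z(P)=\E[(1-\rho)\Phi_P]$. Then $\sum_lt_lz(P_l)\leq\delta^8$. Discard the profiles with $z(P_l)>\delta^4$. Their coefficients $t_l$ sum to at most $\delta^4$.

In a remaining profile $P$, consider the densities
\[
g'_{ab}=\rho g_{ab}+z_{ab}\,\xi/\mu,\qquad z_{ab}=\E[(1-\rho)g_{ab}].
\]
Drop the indices for a moment. Superadditivity of $y\log y$ and Jensen's inequality give $\E[\rho g\log(\rho g)]\leq H(g)-z\log z$. Also $-(1-z)\log(1-z)\leq z$. Since $\Ent$ is subadditive,
\[
H(g')\leq\Ent(\rho g)+zh\leq H(g)+z(1+h-\log z)\leq H(g)+(2+h)\sqrt z.
\]
All weights are at least $\delta$, so $\sum_{a,b}s_as_bz_{ab}\leq z(P)/\delta^2\leq\delta^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{a,b\in A}s_as_b\sqrt{z_{ab}}\leq\delta\sum_{a\in A}s_a\qquad\text{for all }A.
\]
Let $\beta=1+(1+h)\delta$. It follows that the sizes $s_a/\beta$, weights $\beta v_a$ and densities $g'_{ab}$ form a profile. Its cost is $\beta c(P)$, and its output is $\rho\Phi_P+z(P)\xi/\mu$.

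Adding these outputs with the coefficients $t_l$, we obtain a function $\varphi'$ with
\[
\varphi'\leq(1+\delta^8/\mu)\xi,\qquad\E\varphi'\geq\mu-\delta^8-\delta^4,\qquad\kappa(\varphi')\leq\beta\big(T+(\mu+1)\delta\big).
\]
The remainder $\psi=\xi-\varphi'/(1+\delta^8/\mu)$ takes values in $[0,M]$, and $\E\psi=O(\delta^4)$. By \eqref{kent} and \eqref{entsmall}, $\kappa(\psi)\to0$ as $\delta\to0$. Since $\kappa(\xi)\leq\kappa(\varphi')+\kappa(\psi)$, the lemma follows.
\end{proof}

\begin{theorem}\label{dual}
We have
\[
\kappa(\xi)=\sup\{\E[f\xi]:\ f\text{ bounded},\ \lambda(f)\leq1\}>0.
\]
\end{theorem}

\begin{proof}
The definitions show that $\kappa(\xi)$ is at least the supremum. The function $f=\xi-\mu-\sigma^2/(2\mu)$ has $\E f<0$ and $\E[f\xi]=\sigma^2/2$. So the supremum is positive, by Lemma \ref{basic}(iii).

Let $0<t<\kappa(\xi)$. The set $K=\{\varphi:\kappa(\varphi)\leq t\}$ is convex and contains $0$. By Lemma \ref{lsc}, its closure in the space of integrable functions does not contain $\xi$. The Hahn--Banach theorem gives, after scaling, a bounded $f$ with $\E[f\varphi]\leq t<\E[f\xi]$ for all $\varphi\in K$. Since $t\Phi_P/c(P)\in K$ for every profile, $\lambda(f)\leq1$.
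\end{proof}

\section{The distance from a random matrix to the CP cone}

In this section, $C$ is the random matrix of section 2.1. We turn feasible points of the dual problem into copositive matrices, and profiles into CP matrices. The two constructions give matching bounds.

\subsection{Copositive certificates}

\begin{proposition}\label{cop}
Let $f$ be bounded with $\lambda(f)\leq1$, and let $\eps>0$. Then whp
\[
(1+\eps)L\,I_n+\eps E_n-f[C]\in\COP_n.
\]
\end{proposition}

\begin{proof}
Rounding $f$ down to a multiple of $\eps/2$ does not increase $\lambda(f)$, and the error is absorbed by half of the term $\eps E_n$. So we may assume that $f$ has finitely many level sets $\Omega_1,\ldots,\Omega_q$, with probabilities $\pi_j>0$. Let $|f|\leq B$ and $H_0=\max_j\log(1/\pi_j)$. Fix a small $\delta$ such that $1/\delta$ is an integer, and put $r=\delta^{-2}$.

Consider disjoint sets $V_1,\ldots,V_r\subseteq[n]$ of sizes $k_a\geq0$, and let $k=\sum_ak_a$. Let $N_{ab}$ be the number of pairs $\{i,j\}$ with $i\in V_a$, $j\in V_b$ and $i\neq j$. Let $\hat\pi_{ab}$ be the empirical distribution of the corresponding entries of $C$ among the level sets. Define the density $g_{ab}$ to be $(\hat\pi_{ab})_j/\pi_j$ on $\Omega_j$, or $g_{ab}=1$ if $N_{ab}=0$. Then $H(g_{ab})\leq H_0$. We claim that whp all such families of sets satisfy
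\begin{equation}\label{types}
\sum_{a,b}k_ak_bH(g_{ab})\leq2(1+\delta)kL.
\end{equation}
For $k<\sqrt L$, this holds for large $n$ because the left side is at most $k^2H_0$. For a given $k\geq\sqrt L$, there are at most $(rn)^k$ families. The blocks with $a\leq b$ are independent, and each has at most $(N_{ab}+1)^q\leq4^{qk}$ empirical distributions. By the method of types, the probability that some family with $k\geq\sqrt L$ has $\sum_{a\leq b}N_{ab}H(g_{ab})>(1+\delta/2)kL$ is at most
\[
\sum_{k\geq\sqrt L}\big(r\,4^{qr^2}n^{-\delta/2}\big)^k\to0.
\]
The left side of \eqref{types} is at most $2\sum_{a\leq b}N_{ab}H(g_{ab})+kH_0$, so the claim follows.

Assume \eqref{types} from now on. Let $y\neq 0$ have entries in $\{0,\delta,2\delta,\ldots,1/\delta\}$, and let $V_a=\{i:y_i=a\delta\}$. Since \eqref{types} also holds for every subfamily, the nonempty $V_a$ define a profile with $s_a=k_a/((1+\delta)L)$ and $v_a=a\delta$. From $\lambda(f)\leq1$ we get
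\begin{equation}\label{grid}
\begin{split}
y^Tf[C]y&=\sum_{a,b}k_ak_bv_av_b\E[fg_{ab}]-\sum_ak_av_a^2\E[fg_{aa}]\\
&\leq\big((1+\delta)L+B\big)\|y\|_2^2.
\end{split}
\end{equation}

Finally, let $x\geq0$ be scaled so that $\|x\|_1=L$. We must show that
\begin{equation}\label{goal}
x^Tf[C]x\leq(1+\eps)L\|x\|_2^2+\eps L^2.
\end{equation}
The left side is at most $BL^2$, so we may assume $\|x\|_2^2\leq BL$. Then the entries of $x$ larger than $1/\delta$ sum to at most $\delta BL$. Replacing them by $0$ gives a vector $x'$ and changes the left side by at most $2\delta B^2L^2$.

Round the entries of $x'$ independently at random to adjacent multiples of $\delta$, preserving their means. The rounded entry $y_i$ has variance at most $\delta x'_i$. Since $f[C]$ has zero diagonal, the average of $y^Tf[C]y$ is $x'^Tf[C]x'$. Averaging \eqref{grid}, we obtain
\[
x^Tf[C]x\leq\big((1+\delta)L+B\big)\big(\|x\|_2^2+\delta L\big)+2\delta B^2L^2.
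\]
This implies \eqref{goal} if $\delta$ is small and $n$ is large.
\end{proof}

\subsection{Approximate CP-decompositions}
We place a short vector in $\mathbb{R}^n$ in all possible ways, and weight each placement by a truncated likelihood ratio. The analysis is a truncated second moment argument.

\begin{lemma}\label{pattern}
Fix $B\geq1$ and $0<\eps<1/2$. There is $\gamma>0$ such that the following holds for all large $n$. Let $2\leq k\leq BL$, let $x\in\mathbb{R}^k_+$ with $\|x\|_1\leq B$, and let $g_{\alpha\beta}=g_{\beta\alpha}\leq B$ be densities, for distinct $\alpha,\beta\in[k]$. Suppose that
\begin{equation}\label{sub}
\sum_{\{\alpha,\beta\}\subseteq A}H(g_{\alpha\beta})\leq(1-\eps)|A|L\qquad\text{for all }A\subseteq[k].
\end{equation}
Put $\psi=\sum_{\alpha\neq\beta}x_\alpha x_\beta g_{\alpha\beta}$. Then there is $X\in\CP_n$, depending on $C$, such that for all $i\neq j$,
\[
\E\big(X_{ij}-\psi(C_{ij})\big)^2\leq n^{-\gamma},\qquad\E\big(X_{ii}-(n-1)\|x\|_2^2\big)^2\leq n^{2-\gamma}.
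\]
\end{lemma}

\begin{proof}
For an injection $\phi:[k]\to[n]$ and $A\subseteq[k]$, let
\[
G_A(\phi)=\prod_{\{\alpha,\beta\}\subseteq A}g_{\alpha\beta}\big(C_{\phi(\alpha)\phi(\beta)}\big).
\]
Put $w(\phi)=G_{[k]}(\phi)$ if $G_A(\phi)\leq n^{(1-\eps/2)|A|}$ for all $A$, and $w(\phi)=0$ otherwise. Let $x^\phi=\sum_\alpha x_\alpha e_{\phi(\alpha)}$. Define $X$ to be $n(n-1)$ times the average of $w(\phi)\,x^\phi(x^\phi)^T$ over all injections. Clearly $X$ is CP.

We first show that the truncation loses little. For a density $g\leq B$ and $0\leq\theta\leq1$, Taylor's formula gives
\[
\E g^{1+\theta}\leq1+\theta H(g)+K\theta^2\leq\exp\big(\theta H(g)+K\theta^2\big),
\]
where $K>0$ depends only on $B$. Fix $\phi$, and let $\mathbb{Q}$ be the probability measure with density $G_{[k]}(\phi)$. Take $\theta=\min\{1,\eps/(2KB)\}$. Markov's inequality for $G_A(\phi)^\theta$ and \eqref{sub} give
\[
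\mathbb{Q}\big(G_A(\phi)>n^{(1-\eps/2)|A|}\big)\leq\exp\big(-\tfrac12\theta\eps|A|L+\tfrac12K\theta^2|A|^2\big)\leq n^{-\theta\eps|A|/4}.
\]
Summing over the nonempty sets $A$, we obtain
\begin{equation}\label{loss}
\E\big[G_{[k]}(\phi)-w(\phi)\big]\leq\big(1+n^{-\theta\eps/4}\big)^k-1=O\big(Ln^{-\theta\eps/4}\big).
\end{equation}

Next, fix a set $T\subseteq[k]$ with one or two elements, and fix the values of $\phi$ on $T$. Let $Z$ be the average of $w(\phi)$ over the injections with these values. They all have the same $G_T:=G_T(\phi)\leq B$. By independence, $\E[G_TG_{[k]}(\phi)]=\E G_T^2$. Hence \eqref{loss} yields
\begin{equation}\label{first}
\E[G_TZ]\geq\E G_T^2-O\big(Ln^{-\theta\eps/4}\big).
\end{equation}

To bound $\E Z^2$, take two such injections $\phi$ and $\phi'$. Let $A\supseteq T$ be the set of $\alpha$ for which $\phi(\alpha)$ is in the image of $\phi'$, and let $u=|A|-|T|$. If $u=0$, then
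\[
\E[w(\phi)w(\phi')]\leq\E[G_{[k]}(\phi)G_{[k]}(\phi')]=\E G_T^2.
\]
If $u\geq1$, we use
\[
w(\phi)\leq\min\big\{B^{|A|^2},\,n^{(1-\eps/2)|A|}\big\}\prod_{\{\alpha,\beta\}\not\subseteq A}g_{\alpha\beta}\big(C_{\phi(\alpha)\phi(\beta)}\big).
\]
The product has mean $1$ and is independent of $w(\phi')$, whose mean is at most $1$. For large $n$, the minimum is at most $n^{(1-\eps/4)u}$: use its second term if $u\geq8/\eps$, and its first term otherwise. The proportion of pairs $(\phi,\phi')$ with a given $u$ is at most $k^u(k/(n-k))^u$. Therefore
\[
\E Z^2\leq\E G_T^2+\sum_{u\geq1}\Big(\frac{k^2n^{1-\eps/4}}{n-k}\Big)^u=\E G_T^2+O\big(L^2n^{-\eps/4}\big).
\]
Together with \eqref{first}, this gives $\E(Z-G_T)^2=O(L^2n^{-\theta\eps/4})$.

Write $Z^{ij}_{\alpha\beta}$ for $Z$ when $\phi(\alpha)=i$ and $\phi(\beta)=j$ are fixed, and $Z^i_\alpha$ when only $\phi(\alpha)=i$ is fixed. The corresponding values of $G_T$ are $g_{\alpha\beta}(C_{ij})$ and $1$. By the definition of $X$,
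\[
X_{ij}=\sum_{\alpha\neq\beta}x_\alpha x_\beta Z^{ij}_{\alpha\beta},\qquad X_{ii}=(n-1)\sum_\alpha x_\alpha^2Z^i_\alpha.
\]
Minkowski's inequality now proves the lemma, with $\gamma=\theta\eps/5$.
\end{proof}

\begin{proposition}\label{cp}
Let $P$ be a profile and $0<\eps<1/2$. There are $\gamma>0$, numbers $t_n=(c(P)/(1-\eps)+o(1))\,n/L$, and random matrices $X\in\CP_n$ such that, uniformly in $i\neq j$,
\begin{equation}\label{approx}
\E\big(X_{ij}-\Phi_P(C_{ij})\big)^2=O(n^{-\gamma}),\qquad\E(X_{ii}-t_n)^2=O(n^{2-\gamma}).
\end{equation}
\end{proposition}

\begin{proof}
Let $B$ be a large constant depending on $P$. For each $a$, take $k_a=\lfloor(1-\eps)s_aL\rfloor$ indices $\alpha$ of type $a$, and give them the value $x_\alpha=s_av_a/k_a$. Assign the density $g_{ab}$ to each pair of indices of types $a$ and $b$. Condition \eqref{sub} follows from Lemma \ref{basic}(i), with $(1-\eps)Lu_a$ equal to the number of indices of type $a$ in $A$. So Lemma \ref{pattern} applies, with
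\[
\psi=\Phi_P-\sum_a\frac{(s_av_a)^2}{k_a}g_{aa},\qquad\|x\|_2^2=\frac{c(P)+o(1)}{(1-\eps)L}.
\]
To supply the missing terms, apply the lemma once more for each $a$. Take $k=\lfloor L/B\rfloor$, all densities equal to $g_{aa}$, and a constant vector $x$ with $\sum_{\alpha\neq\beta}x_\alpha x_\beta=(s_av_a)^2/k_a$. Here \eqref{sub} holds because $H(g_{aa})\leq B$, and $\|x\|_2^2=O(L^{-2})$. The sum of these $r+1$ matrices satisfies \eqref{approx}.
\end{proof}

\subsection{Sharp thresholds}
We first determine the least $t$ for which $tI_n-f[C]$ is copositive.

\begin{theorem}\label{copthr}
Let $f$ be bounded, with $\E f<0$ and $\PP(f(\xi)>0)>0$. Then $0<\lambda(f)<\infty$, and
\[
\max\{x^Tf[C]x:\ x\geq0,\ \|x\|_2=1\}=(\lambda(f)+o(1))\log n.
\]
\end{theorem}

\begin{proof}
A profile with one density, supported where $f>0$, shows that $\lambda(f)>0$. By Lemma \ref{basic}(iii), the convex function $\delta\mapsto\lambda(f+\delta)$ is finite near $0$, hence continuous there. For small $\delta>0$, apply Proposition \ref{cop} to $(f+\delta)/\lambda(f+\delta)$ with $\eps=\delta/\lambda(f+\delta)$. The terms in $E_n$ cancel. We find that whp the maximum is at most $(\lambda(f+\delta)+\delta)L+\delta$.

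Conversely, the maximum is at least $(f[C]\bullet X)/\operatorname{trace}(X)$ for every nonzero $X\in\CP_n$. For the matrix in Proposition \ref{cp}, \eqref{approx} and the law of large numbers show that this ratio equals
\[
\big((1-\eps)\,\E[f\Phi_P]/c(P)+o(1)\big)L.
\]
Since $\delta$, $\eps$ and $P$ are arbitrary, the theorem follows.
\end{proof}

We now prove the main result.

\begin{theorem}\label{main}
Let $C$ be the random matrix of section 2.1.
\begin{itemize}
\item[(i)] $d_1(C)=(\kappa(\xi)+o(1))\,n/\log n$. Consequently, for a fixed $t\geq0$, the matrix $C+t(n/\log n)I_n$ is whp CP if $t>\kappa(\xi)$, and whp not CP if $t<\kappa(\xi)$.
\item[(ii)] $d_2(C)=(2\sigma+o(1))\sqrt n$ and $d_F(C)=(\sigma+o(1))\,n$. In these two norms, the CP matrix $\mu E_n$ is asymptotically optimal.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For the lower bound, let $f$ be bounded with $\lambda(f)\leq1$, and let $S$ be the matrix in Proposition \ref{cop}. By Theorem \ref{shift}, whp $S\bullet(C+d_1(C)I_n)\geq0$. Hence
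\[
\begin{split}
\big((1+\eps)L+\eps\big)\,n\,\big(d_1(C)+M\big)&\geq\sum_{i\neq j}\big(f(C_{ij})-\eps\big)C_{ij}\\
&=\big(\E[f\xi]-\eps\mu+o(1)\big)n^2.
\end{split}
\]
Since $\eps$ and $f$ are arbitrary, Theorem \ref{dual} gives $d_1(C)\geq(\kappa(\xi)-o(1))\,n/L$.

For the upper bound, choose profiles whose outputs sum to $\xi$ and whose total cost is $c\leq\kappa(\xi)+\eps$. Add the matrices given by Proposition \ref{cp}. The sum $X\in\CP_n$ satisfies \eqref{approx}, with $C_{ij}$ in place of $\Phi_P(C_{ij})$ and with $t_n=(c/(1-\eps)+o(1))\,n/L$.

Let $t'=t_n+n/L^2$ and $J=\{i:X_{ii}>t'\}$. By Chebyshev's inequality, $\E|J|=O(n^{1-\gamma}L^4)$. Replace the rows and columns of $X$ indexed by $J$ by zeros. Then raise each diagonal entry to $C_{ii}+t'$. Both steps preserve complete positivity, and the resulting matrix $X'$ satisfies
\[
\E\|X'-(C+t'I_n)\|_F^2\leq\sum_{i\neq j}\E(X_{ij}-C_{ij})^2+2nM^2\,\E|J|=O(n^{2-\gamma}L^4).
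\]
So $d_F(C+t'I_n)=o(n/L)$. By Theorem \ref{shift}(i),
\[
d_1(C)\leq t'+d_1(C+t'I_n)\leq t'+d_F(C+t'I_n)\leq\Big(\frac{\kappa(\xi)+\eps}{1-\eps}+o(1)\Big)\frac nL.
\]
This proves the formula for $d_1(C)$. The threshold statement follows from Theorem \ref{shift}(i).

(ii) CP matrices are positive semidefinite, so $-\lambda_{\min}(C)\leq d_2(C)\leq\|C-\mu E_n\|_2$. Now use \eqref{edge}.

By the law of large numbers, $d_F(C)\leq\|C-\mu E_n\|_F=(\sigma+o(1))\,n$. For the reverse inequality, let $f=\xi-\mu-\eps$ with $\eps>0$ small. By Theorem \ref{copthr}, $S=(\lambda(f)+1)L\,I_n-f[C]$ is whp copositive. Then $S\bullet(X-C)\geq-S\bullet C$ for all $X\in\CP_n$, and therefore
\[
d_F(C)\geq\frac{-S\bullet C}{\|S\|_F}=\Big(\frac{\sigma^2-\eps\mu}{\sqrt{\sigma^2+\eps^2}}+o(1)\Big)n.
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{remark}
Entries of both signs can also be handled in the $1$-norm. Suppose that $\xi$ is bounded, its positive part $\xi^+$ is not constant, and the diagonal of $C$ is bounded. By Theorem \ref{shift}, $d_1(C)-d_1(C^+)$ lies between $\min_i\nu_i$ and $\max_i\nu_i$. By Hoeffding's inequality, whp every $\nu_i$ is $n\,\E\xi^-+O(\sqrt{nL})$. Hence
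\[
d_1(C)=n\,\E\xi^-+\big(\kappa(\xi^+)+o(1)\big)\frac{n}{\log n}.
\]
\end{remark}

\section{Evaluation of the constant}

In this section, we study when \eqref{flat} is an equality. We then bound $\kappa(\xi)$ within a factor of $4$ for all distributions, and give some examples.

\subsection{Equal weights}
Let $\eta=\log(\xi/\mu)$, and consider the inequality
\begin{equation}\label{mom}
\Lambda(\theta):=\log\E(\xi/\mu)^\theta\leq\frac h2(\theta^2-1).
\end{equation}

\begin{theorem}\label{equal}
The constant $\kappa(\xi)$ has the following properties:
\begin{itemize}
\item[(i)] If \eqref{mom} holds for all $\theta>0$, then $\kappa(\xi)=\frac12\Ent(\xi)$. This is the case if the nonzero values of $\xi$ lie in an interval $[a,b]$ with $a>0$ and $\log^2(b/a)\leq4h$.
\item[(ii)] If \eqref{mom} fails for some $\theta>1$, then $\kappa(\xi)<\frac12\Ent(\xi)$.
\end{itemize}
\end{theorem}

\begin{proof}
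(i) Let $P$ be a profile with $\Phi_P\leq\xi$. Each $g_{ab}$ is at most a multiple of $\xi$, so $\eta g_{ab}$ is integrable. Put $\bar s=\sum_as_a$ and $\theta_{ab}=\bar sv_av_b/c(P)$. By \eqref{pg} and \eqref{mom},
\[
\theta_{ab}\E[\eta g_{ab}]\leq H(g_{ab})+\tfrac h2(\theta_{ab}^2-1).
\]
Multiply by $s_as_b$ and sum. The last terms cancel, because $\sum_{a,b}s_as_b\theta_{ab}^2=\bar s^2$. So \eqref{adm} gives $\E[\eta\Phi_P]\leq2c(P)$. Summing over any family in \eqref{kappa}, we get $\Ent(\xi)=\E[\eta\xi]\leq2\kappa(\xi)$. The reverse inequality is \eqref{kent}.

Under the measure with density $\xi/\mu$, the variable $\eta$ has mean $h$. Its range has length at most $\log(b/a)$. By Hoeffding's lemma \cite[Lemma 2.2]{BLM},
\[
\Lambda(\theta)\leq(\theta-1)h+\tfrac18(\theta-1)^2\log^2(b/a).
\]
This implies \eqref{mom} when $\log^2(b/a)\leq4h$.

(ii) Let $g_\theta=e^{\theta\eta-\Lambda(\theta)}$. The derivative of $H(g_\theta)$ in $\theta$ is $\theta\Lambda''(\theta)\geq0$, so $H(g_\theta)\geq h$. Take sizes $(s,\delta)$, weights $(1,\theta)$, and densities $g_{11}=g_{22}=\xi/\mu$, $g_{12}=g_\theta$. Here $\delta>0$ is small, and $s=2/h+O(\delta)$ solves
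\[
hs^2+2s\delta H(g_\theta)+h\delta^2=2(s+\delta).
\]
Since $sH(g_\theta)>1$, this equation gives $hs^2<2s$. Also $h\delta^2<2\delta$, so we have a profile $P$. Using the equation and $\Lambda(\theta)=\theta\,\E[\eta g_\theta]-H(g_\theta)$, we find
\[
\E[\eta\Phi_P]-2c(P)=2\delta\big(1+2\Lambda(\theta)/h-\theta^2\big)+O(\delta^2)>0.
\]
The output $\Phi_P$ is at most a multiple of $\xi$. So for small $t>0$,
\[
\begin{split}
2\kappa(\xi)&\leq2t\,c(P)+\Ent(\xi-t\Phi_P)\\
&=\Ent(\xi)-t\big(\E[\eta\Phi_P]-2c(P)\big)+O(t^2)<\Ent(\xi).\qedhere
\end{split}
\]
\end{proof}

\subsection{Unequal weights}
Let $R$ be the homogeneous convex envelope of $\sqrt H$:
\[
R(\varphi)=\inf\Big\{\sum_at_a\sqrt{H(g_a)}:\ \varphi=\sum_at_ag_a\Big\},
\]
where the sums are finite, $t_a>0$, and the $g_a$ are densities.

\begin{theorem}\label{unequal}
The constant $\kappa$ is related to $R$ as follows:
\begin{itemize}
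\item[(i)] $R(\xi)^2/(4\mu)\leq\kappa(\xi)\leq R(\xi)^2/\mu$.
\item[(ii)] Let $\zeta$ be bounded, with $\E\zeta=0$ and $\E\zeta^2=1$. Then the following limits exist and are equal:
\[
\lim_{\eps\downarrow0}\frac{\kappa(1+\eps\zeta)}{\eps^2}=\lim_{\eps\downarrow0}\frac{R(1+\eps\zeta)^2}{4\eps^2}.
\]
If also $\E e^{\theta\zeta}\leq e^{\theta^2/2}$ for all $\theta\geq0$, then the limit is $1/8$, and $\kappa(1+\eps\zeta)\geq\eps^2/8$ for every $\eps>0$ with $1+\eps\zeta\geq0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\xi=\sum_l\Phi_{P_l}$, then $\sum_lm(P_l)^2=\mu$. By Lemma \ref{basic}(ii),
\[
R(\xi)\leq2\sum_lm(P_l)\sqrt{c(P_l)}\leq2\Big(\mu\sum_lc(P_l)\Big)^{1/2}.
\]
This gives the lower bound.

For the upper bound, let $\xi/\mu=\sum_{a=1}^rt_ag_a$ with $H(g_1)\geq\cdots\geq H(g_r)$. Put $T_a=t_a+\cdots+t_r$, $T_{r+1}=0$ and $x_a=\sqrt{T_a}-\sqrt{T_{a+1}}$. For numbers $h_a>H(g_a)$, define
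\[
Q=\sum_ax_a\sqrt{h_a},\qquad v_a=Q\sqrt{h_a},\qquad s_a=x_a/v_a,\qquad g_{ab}=g_{\min\{a,b\}}.
\]
Then $\sum_as_ah_a=1$ and $H(g_{ab})\leq h_a+h_b$, so \eqref{adm} holds. This profile has output $\sum_a(T_a-T_{a+1})g_a=\xi/\mu$ and cost $Q^2$. Letting $h_a\downarrow H(g_a)$, we obtain
\begin{equation}\label{greedy}
\kappa(\xi)\leq\mu\Big(\sum_ax_a\sqrt{H(g_a)}\Big)^2.
\end{equation}
We have $T_1=1$ and $\sqrt{T_a}\geq T_a$, and the entropies are nonincreasing. So summation by parts gives $\sum_ax_a\sqrt{H(g_a)}\leq\sum_at_a\sqrt{H(g_a)}$. The upper bound follows.

(ii) The functional $R$ is convex and $R(1)=0$. So $R(1+\eps\zeta)/\eps$ has a limit $R_0$ as $\eps\downarrow0$. Let $\beta=\sqrt\eps$, and write
\[
1+\eps\zeta=\beta(1+\beta\zeta)+(1-\beta)\cdot1.
\]
Decompose $1+\beta\zeta$ into densities in any way, and put the constant density last. For $a<r$, we then have $x_a\leq t_a/(2\sqrt{1-\beta})$. By \eqref{greedy},
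\[
\kappa(1+\eps\zeta)\leq\frac{\beta^2R(1+\beta\zeta)^2}{4(1-\beta)}=\big(R_0^2/4+o(1)\big)\eps^2.
\]
Together with (i), this shows that both limits equal $R_0^2/4$.

Under the additional assumption, \eqref{pg} gives $\E[\zeta g]\leq\sqrt{2H(g)}$ for every density $g$. Hence $\eps=\E[\zeta(1+\eps\zeta)]\leq\sqrt2\,R(1+\eps\zeta)$, and $\kappa(1+\eps\zeta)\geq\eps^2/8$ by (i). On the other hand, $R(1+\eps\zeta)^2\leq H(1+\eps\zeta)=\eps^2/2+O(\eps^3)$. So $R_0^2=1/2$.
\end{proof}

\subsection{Examples}

\begin{example}
Let $C$ be the adjacency matrix of the random graph with a fixed edge probability $q\in(0,1)$. Theorem \ref{equal}(i) applies with $a=b=1$, so
\[
d_1(C)\sim\frac{q\log(1/q)}{2}\cdot\frac{n}{\log n}.
\]
All degrees are $(q+o(1))n$, and the clique number is $(2+o(1))\log n/\log(1/q)$. Thus the bound $\alpha\geq1/\omega$ considered in \cite{LY} is asymptotically attained by these graphs.
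\end{example}

\begin{example}
Consider three uniform distributions.

\smallskip
\textbf{Case 1.} $\xi$ is uniform on $\{0,1,2\}$. Here $\mu=1$, $h=\frac23\log2$ and $\log^22<4h$. By Theorem \ref{equal}(i),
\[
d_1(C)\sim\frac{n}{3\log_2n}.
\]

\smallskip
\textbf{Case 2.} $\xi$ is uniform on $[1-\delta,1+\delta]$. Since $(\sinh t)/t\leq e^{t^2/6}$, the last part of Theorem \ref{unequal} applies with $\eps=\delta/\sqrt3$. As $\delta\to0$,
\[
\kappa(\xi)\sim\frac{\delta^2}{24},\qquad\text{whereas}\qquad\tfrac12\Ent(\xi)\sim\frac{\delta^2}{12}.
\]
So unequal weights halve the constant in \eqref{flat}.

\smallskip
\textbf{Case 3.} $\xi$ is uniform on $[0,1]$. Here $h=\log2-\frac12$ and $\Lambda(\theta)=\theta\log2-\log(1+\theta)$. At $\theta=3/2$, the two sides of \eqref{mom} are $0.1234\ldots$ and $0.1207\ldots$, so \eqref{mom} fails. Theorems \ref{equal}(ii) and \ref{unequal}(ii) give
\[
\frac1{48}\leq\kappa(\xi)<\frac{2\log2-1}{8}=0.0482\ldots.
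\]
We do not have a closed form for $\kappa(\xi)$ in this case.
\end{example}

\section{Conclusions}

We have found the asymptotic distance from a random nonnegative matrix to the CP cone in each norm considered in \cite{FZ}. In the $2$-norm and the $F$-norm, the constant matrix $\mu E_n$ is asymptotically as good as any CP matrix. In the $1$-norm, a diagonal shift is exactly optimal, and its size is $(\kappa(\xi)+o(1))\,n/\log n$. Hence complete positivity requires a shift larger than double nonnegativity does, by a factor of order $\sqrt n/\log n$. The same method gives the sharp threshold for copositivity, which is of order $\log n$. The constant $\kappa(\xi)$ is characterized for every bounded distribution by a pair of dual problems. It is explicit under the moment condition \eqref{mom}, and it remains open whether it has a simple formula in general.

\end{document}
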